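\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\DCT}{\mathsf{DCT}}
\newcommand{\DST}{\mathsf{DST}}
\newcommand{\DFT}{\mathsf{DFT}}
\newcommand{\cost}{\mathcal{L}}

\begin{document}

\title{Fast cosine transforms and their inverses\\ for FCC and other weight lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Processing volume data on the face-centered cubic (FCC) lattice requires transforms that can be applied and inverted quickly. Seifert, H\"uper and Uhl defined a cosine transform for this lattice and gave an $O(n^3\log n)$ algorithm for $n$ a power of two. We show that, for every $n$ and every regular skew parameter, the arithmetic complexities of this transform and of its inverse differ from that of the $n\times n\times n$ Fourier transform by at most $49n^3$. Recent Fourier algorithms then give $O(n^3(\log n)^{0.997})$ operations in both directions, in exact arithmetic with unrestricted constants. The transform without skew has condition number below $70$ for all $n$. For regular parameters the equivalence extends to every root system of rank $d$, with overhead $O(d^42^dn^d)$ and an absolute implied constant, although the Weyl group may have more than $d!$ elements.
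\end{abstract}

\section{Introduction}

Volume data can often be sampled more economically on a face-centered or body-centered cubic lattice than on the cartesian one. To filter or compress such data one needs a transform adapted to the lattice. One also needs a fast inverse, and a guarantee that small errors in the spectrum do not become large errors in the signal.

Algebraic signal processing \cite{PM} produces such transforms from multivariate Chebyshev polynomials \cite{HW}. P\"uschel and R\"otteler treated the hexagonal lattice \cite{PR}. Seifert, H\"uper and Uhl \cite{SHU} introduced the FCC cosine transform, which belongs to the root system $A_3$, and derived a radix-$2\times2\times2$ algorithm of cost $O(n^3\log n)$. Each level of their recursion contains a change of basis whose description was left to later work. Seifert \cite{Sei} then gave a general recursive scheme for weight lattices and worked out the types $A_2$ and $C_2$. His cost estimate applies when the changes of basis have linear cost. He also obtained orthogonal transforms when a Gaussian cubature exists, which is rare.

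A second line of work evaluates Chebyshev expansions by symmetrizing the coefficients and applying an FFT \cite{MK,RMK}; see \cite{HLS} for FFTs of symmetric polynomials. On a grid that is invariant under the Weyl group, discrete orthogonality supplies the inverse \cite{LX,HP}. The transform of \cite{SHU} uses a shifted grid and a box of indices, and its basis functions are not orthogonal on that grid. Moreover, direct symmetrization costs one term per group element and coefficient, which grows factorially with the rank. For the Fourier transform itself, OpenAI recently obtained a power saving in the factor $\log n$ \cite{OAI}. The best exponent known to us from the literature is that of Yao and Liu \cite{YL}.

In this paper we determine the complexity of these cosine transforms relative to the Fourier transform on the same number $N=n^d$ of points. The side length $n$ is arbitrary, and the skew parameter is assumed to be regular, as it is for the FCC cosine transform and all transforms in its recursion. In the FCC case, the transform and its inverse each cost at most one Fourier transform and $49N$ further operations. Conversely, no algorithm for either can beat the best Fourier algorithm by more than $49N$ operations. For a general root system the same holds with $O(d^42^dN)$ in place of $49N$. The total cost is therefore $N^{1+o(1)}$ as $n\to\infty$, uniformly in the rank. For a fixed root system and a fixed regular parameter of modulus one, the condition number is bounded independently of $n$.

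Several ingredients are known. The forward factorization is the usual aliasing identity, and in rank one the reduction of a cosine transform to a Fourier transform of equal length is classical \cite{Mak}. Our triangularity lemma is a version of a theorem of Hulsurkar \cite{Hul}, which is closely related to Steinberg's basis \cite{Ste,KL}. We prove it directly, with a bound on the number of levels. The recursion over subsets follows the idea of Held and Karp \cite{HK}, and the saving in the logarithm is due entirely to \cite{OAI,YL}. Our contribution is the inversion algorithm, the resulting equivalence and condition bounds, and the removal of the factorial overhead in both directions.

Section~\ref{sec:asp} fixes the cost model, and section~\ref{sec:cheb} recalls the Chebyshev polynomials. The algorithms are derived in section~\ref{sec:fft}, which ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:app} discusses consequences and open questions.

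\section{Signal models and arithmetic cost}
\label{sec:asp}

The signal models of \cite{PM} that we use consist of a quotient $\mathbb{C}[x_1,\dots,x_d]/I$ and a basis of it. A signal is a vector of coefficients in this basis. If the zeros of $I$ are finite in number and simple, the Fourier transform of the model evaluates the corresponding polynomial at these zeros.

For a complex matrix $X$, let $\cost(X)$ be the least number of additions, subtractions and multiplications by complex constants in a straight-line program computing $v\mapsto Xv$. Constants are precomputed and unrestricted. Copying and permuting entries is free. We write $\|X\|$ for the spectral norm and $\operatorname{cond}(X)=\|X\|\|X^{-1}\|$.

Throughout, $n\ge2$ and $N=n^d$. The $d$-dimensional discrete Fourier transform is
\[
\DFT=\big(e^{2\pi i\,k^\top r/n}\big)_{k,r\in(\mathbb{Z}/n\mathbb{Z})^d}.
\]
It is symmetric, $N^{-1/2}\DFT$ is unitary, and
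\begin{equation}\label{eq:square}
\DFT^2=N\Pi,
\end{equation}
where $\Pi$ is the permutation $r\mapsto-r$. By \cite[Thm.~1.1]{YL}, which refines \cite{OAI}, the one-dimensional transform of every length $n$ can be computed with $O(n(\log n)^{1-\delta})$ exact operations, where $\delta=0.0030201659$. Applying it along each axis gives
\begin{equation}\label{eq:dftcost}
\cost(\DFT)=O\big(dN(\log n)^{0.997}\big).
\end{equation}
This bound is used only in Corollary~\ref{cor:cost}.

\section{Weyl groups and generalized Chebyshev polynomials}
\label{sec:cheb}

Let $R$ be a reduced crystallographic root system of rank $d$, with positive roots $R^+$, Weyl group $W$ and weight lattice $P$; see \cite{Bou} for the standard facts used here. We identify $P$ with $\mathbb{Z}^d$ through the fundamental weights $\omega_1,\dots,\omega_d$, and put $\rho=(1,\dots,1)$. For $\alpha\in R^+$ we write
\[
\lambda_\alpha=\langle\lambda,\alpha^\vee\rangle .
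\]
This is a nonzero linear form in the coordinates $\lambda_1,\dots,\lambda_d$ with nonnegative integer coefficients. Each orbit $W\lambda$ contains exactly one dominant weight, that is, one with nonnegative coordinates. The multiset $\{|\lambda_\alpha|:\alpha\in R^+\}$ is constant on orbits. For $t\in(\mathbb{C}^\times)^d$ let $t^\lambda=\prod_jt_j^{\lambda_j}$ and $t^n=(t_1^n,\dots,t_d^n)$.

\begin{definition}
The generalized cosine and sine of a weight $\lambda$ are
\[
T_\lambda(t)=\frac1{|W|}\sum_{w\in W}t^{w\lambda},
\qquad
S_\lambda(t)=\sum_{w\in W}\det(w)\,t^{w\lambda}.
\]
A point $a\in(\mathbb{C}^\times)^d$ is \emph{regular} if $S_\rho(a)\ne0$.
\end{definition}

The function $T_\lambda$ is a polynomial in $x_j=T_{\omega_j}$, $j=1,\dots,d$, called the Chebyshev polynomial of the first kind. We have $S_{w\lambda}=\det(w)S_\lambda$, so $S_\lambda=0$ whenever some $\lambda_\alpha$ vanishes. Weyl's denominator formula
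\begin{equation}\label{eq:denominator}
S_\rho(t)=t^\rho\prod_{\alpha\in R^+}(1-t^{-\alpha})
\end{equation}
shows that $a$ is regular exactly when $a^\alpha\ne1$ for all roots $\alpha$.

The FCC case is $R=A_3$, where $|W|=24$. The six numbers $\lambda_\alpha$ are then the sums of consecutive coordinates of $\lambda$. The skew parameters $(r,s,t)$ of \cite{SHU} correspond to $a=(e^{2\pi ir},e^{2\pi is},e^{2\pi it})$, and the transform without skew belongs to
\[
a_{\mathrm{FCC}}=(\zeta,1,\zeta^3),\qquad \zeta=e^{2\pi i/8}.
\]
At this point the four numbers $a_1,\ a_2/a_1,\ a_3/a_2,\ 1/a_3$ are the vertices of a square inscribed in the unit circle. Their quotients are the values $a^\alpha$. By \eqref{eq:denominator}, $|S_\rho|$ is the product of the six distances between the vertices, so
\begin{equation}\label{eq:sixteen}
|S_\rho(a_{\mathrm{FCC}})|=(\sqrt2)^4\cdot2^2=16 .
\end{equation}

\section{Fast algorithms for the cosine transform and its inverse}
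\label{sec:fft}

\subsection{The cosine and sine transforms}

Fix $a\in(\mathbb{C}^\times)^d$ and consider the ideal generated by $T_{n\omega_j}-T_{\omega_j}(a)$, $j=1,\dots,d$. Since $T_{n\omega_j}(t)=T_{\omega_j}(t^n)$, it vanishes at $x(t)$ for each of the $N$ solutions of $t^n=a$. We call these solutions the \emph{nodes}. We fix one node $b$ and index the node $(b_je^{2\pi ik_j/n})_j$ by $k\in(\mathbb{Z}/n\mathbb{Z})^d$. Signals are indexed by the box
\[
\Lambda=\{0,\dots,n-1\}^d\subset P,
\]
which is a set of representatives of $P/nP$. Congruences between weights are always modulo $nP$.

\begin{definition}
The skew cosine and sine transforms are the $N\times N$ matrices
\[
\DCT=\big(T_\lambda(t)\big)_{t^n=a,\ \lambda\in\Lambda},
\qquad
\DST=\big(S_{n\rho-\mu}(t)\big)_{t^n=a,\ \mu\in\Lambda}.
\]
\end{definition}

For $R=A_3$ the first matrix is the skew FCC cosine transform of \cite{SHU}, written with rows indexed by the nodes.

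On the nodes, two exponentials with congruent exponents are proportional. Collecting them leads to the \emph{folding matrices}
\begin{equation}\label{eq:fold}
K_{r,\lambda}=\frac1{|W|}\sum_{w:\ w\lambda\equiv r}b^{w\lambda},
\qquad
J_{r,\mu}=\sum_{w:\ w(n\rho-\mu)\equiv r}\det(w)\,b^{w(n\rho-\mu)},
\end{equation}
with $r\in P/nP$ and $\lambda,\mu\in\Lambda$.

\begin{lemma}\label{lem:fold}
We have $\DCT=\DFT\cdot K$ and $\DST=\DFT\cdot J$. Any scalar multiple of $K$ or $J^\top$ can be applied with at most $(2|W|-1)N$ operations. If all $|a_j|=1$, then $\|K\|\le1$ and $\|J\|\le|W|$.
\end{lemma}

\begin{proof}
At the node with index $k$ one has $t^\eta=b^\eta e^{2\pi ik^\top\eta/n}$, which gives both factorizations. For fixed $w$, the maps $\lambda\mapsto w\lambda$ and $\mu\mapsto w(n\rho-\mu)$ induce bijections $\Lambda\to P/nP$. Hence $|W|K$ and $J$ are sums of $|W|$ matrices with one nonzero entry in each row and column. This gives the operation count. If all $|a_j|=1$, the summands are unitary.
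\end{proof}

\subsection{The inversion formula}

For the rest of this section $a$ is regular, and $\gamma=S_\rho(a)$. We pair the cosines with the sines. Let $\Delta$ be the diagonal matrix of orbit sizes $|W\lambda|$, $\lambda\in\Lambda$, and set
\begin{equation}\label{eq:H}
H=\frac1{N\gamma}\,\DST^\top\,\DCT\,\Delta=\frac1\gamma\,J^\top\Pi K\Delta .
\end{equation}
The second equality follows from Lemma~\ref{lem:fold} and \eqref{eq:square}.

To compute the entries of $H$, note that $|W\lambda|\,T_\lambda(t)=\sum_{\lambda'\in W\lambda}t^{\lambda'}$. Each $w$ permutes the orbit, so
\[
S_{n\rho-\mu}\cdot|W\lambda|\,T_\lambda=\sum_{\lambda'\in W\lambda}S_{n\rho-\mu+\lambda'} .
\]
The mean of $t^\eta$ over the nodes is $a^{\eta/n}$ if $\eta\in nP$, and zero otherwise. As $nP$ is invariant under $W$, the mean of $S_\eta$ is correspondingly $S_{\eta/n}(a)$ or zero. Therefore
\begin{equation}\label{eq:entries}
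H_{\mu,\lambda}=\sum_{\lambda'\in W\lambda,\ \lambda'\equiv\mu}\frac{S_{\kappa}(a)}{S_\rho(a)},
\qquad \kappa=\rho+\frac{\lambda'-\mu}{n}.
\end{equation}

Define the \emph{level} of $\lambda\in\Lambda$, and a constant depending only on $R$, by
\[
\ell(\lambda)=\sum_{\alpha\in R^+}\lfloor\lambda_\alpha/n\rfloor,
\qquad
\ell_R=\sum_{\alpha\in R^+}(\rho_\alpha-1).
\]
Since $0\le\lambda_\alpha<n\rho_\alpha$, we have $0\le\ell(\lambda)\le\ell_R$. By the classification of root systems, $|R^+|=O(d^2)$ and $\rho_\alpha=O(d)$. Thus $\ell_R=O(d^3)$.

\begin{lemma}\label{lem:level}
Write $H=I+E$. Then $E_{\mu,\lambda}=0$ unless $\ell(\mu)<\ell(\lambda)$. In particular $E^{\ell_R+1}=0$.
\end{lemma}

\begin{proof}
The term $\lambda'=\lambda$ occurs in \eqref{eq:entries} exactly when $\mu=\lambda$, and it equals $1$. These terms form the identity matrix.

Consider a nonzero term with $\lambda'\ne\lambda$. Then no $\kappa_\alpha$ vanishes, so the dominant weight in $W\kappa$ has all coordinates at least $1$. Hence
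\begin{equation}\label{eq:lower}
\sum_{\alpha\in R^+}|\kappa_\alpha|\ge\sum_{\alpha\in R^+}\rho_\alpha .
\end{equation}
For $\alpha\in R^+$ put $u=\lambda'_\alpha/n$ and $v=\rho_\alpha-\mu_\alpha/n$. Then $v>0$, and $u+v=\kappa_\alpha$ is an integer. If $u\ge0$, this gives
\[
|\kappa_\alpha|=\lfloor u\rfloor+\lceil v\rceil .
\]
If $u<0$, then, using $\lceil v\rceil\ge1$,
\[
|\kappa_\alpha|<\max(|u|,v)\le\lfloor|u|\rfloor+\lceil v\rceil .
\]
The second case occurs for some $\alpha$, because $\lambda'$ is not dominant. Summed over $R^+$, the terms $\lfloor|u|\rfloor$ give $\ell(\lambda)$, and the terms $\lceil v\rceil$ give $\sum_\alpha\rho_\alpha-\ell(\mu)$. So
\[
\sum_{\alpha\in R^+}|\kappa_\alpha|<\ell(\lambda)-\ell(\mu)+\sum_{\alpha\in R^+}\rho_\alpha .
\]
Comparison with \eqref{eq:lower} yields $\ell(\mu)<\ell(\lambda)$.
\end{proof}

Thus $H$ is invertible, and its inverse is a terminating geometric series. Solving \eqref{eq:H} for the inverses of $K$ and $\DCT$ gives the following.

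\begin{proposition}\label{prop:inverse}
For regular $a$ the matrices $K$ and $\DCT$ are invertible, and
\[
K^{-1}=\frac1\gamma\,\Delta H^{-1}J^\top\Pi,
\qquad
\DCT^{-1}=\frac1{N\gamma}\,\Delta H^{-1}\DST^\top,
\qquad
H^{-1}=\sum_{k=0}^{\ell_R}(I-H)^k .
\]
\end{proposition}

The length of the series is polynomial in $d$ and independent of $n$. By the second form of \eqref{eq:H}, evaluating it needs no Fourier transform.

\subsection{Folding without enumerating the Weyl group}

It remains to apply $K$ and $J^\top$ faster than in Lemma~\ref{lem:fold}. For the classical types we move the entries of a weight to their destinations one at a time, and merge partial results that agree modulo $n$.

\begin{lemma}\label{lem:subset}
We have $\cost(K),\ \cost(J^\top)=O(d2^dN)$ with an absolute implied constant.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Suppose first that $R$ is of type $A_d$, $B_d$, $C_d$ or $D_d$. Put $m=d+1$ in type $A$, and $m=d$ otherwise. Represent a weight $\lambda$ by $y\in\mathbb{R}^m$ with $\lambda_j=y_j-y_{j+1}$ for $j<m$ and
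\[
y_m=0\ \ (A_d),\qquad
\lambda_d=2y_d\ \ (B_d),\qquad
\lambda_d=y_d\ \ (C_d),\qquad
\lambda_d=y_{d-1}+y_d\ \ (D_d).
\]
In type $A$, vectors that differ by a multiple of $(1,\dots,1)$ describe the same weight. The group $W$ acts by permutations in type $A$, by signed permutations in types $B$ and $C$, and by signed permutations with an even number of minus signs in type $D$.

All numbers $\pm y_i$ lie in $y_m+\mathbb{Z}$. Every vector of $\mathbb{Z}^m$ describes a weight, so the residues $y_i\bmod n$ determine the class of a weight in $P/nP$. Choosing logarithms of the $b_j$, we can write $b^\lambda=\exp(\sum_iy_i\theta_i)$ with a fixed $\theta\in\mathbb{C}^m$, where $\sum_i\theta_i=0$ in type $A$.

The input weights range over the box $\Lambda$ for $K$, and over the box $n\rho-\Lambda$ for $J$. For $0\le k<m$, their tails $(y_{k+1},\dots,y_m)$ take at most $2n^{d-k}$ values. Indeed, the tail is determined by $\lambda_{k+1},\dots,\lambda_d$, except in type $D$ with $k=d-1$. In that case $y_d=(\lambda_d-\lambda_{d-1})/2$ takes $2n-1$ values.

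\emph{The graph.} We build a directed graph with layers $0,\dots,m$. A vertex of layer $k<m$ consists of
\begin{itemize}
\item a set $U\subset\{1,\dots,m\}$ of $k$ occupied positions,
\item a tail $(y_{k+1},\dots,y_m)$ of an input weight,
\item a residue $r_i\in(y_m+\mathbb{Z})/n\mathbb{Z}$ for each $i\in U$,
\item a sign $\varepsilon\in\{\pm1\}$, which is $1$ in layer $0$.
\end{itemize}
Layer $0$ is thus the set of input weights. Layer $m$ is $P/nP$.

From a vertex of layer $k$ there is one edge for each $i\notin U$ and each $\sigma\in\{\pm1\}$, with only $\sigma=1$ allowed in type $A$. The edge adds $i$ to $U$, sets $r_i=\sigma y_{k+1}\bmod n$, deletes $y_{k+1}$ from the tail, and multiplies $\varepsilon$ by $\sigma$. For $k=m-1$ it ends at the class in $P/nP$ determined by $r_1,\dots,r_m$. In type $D$ we keep these last edges only if the final sign is $1$. Each edge carries the factor
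\[
\exp(\sigma y_{k+1}\theta_i)\quad\text{for }K,
\qquad
\sigma\,(-1)^{\#\{j\in U:\ j>i\}}\exp(\sigma y_{k+1}\theta_i)\quad\text{for }J.
\]

The paths from an input weight $\nu$ to layer $m$ correspond bijectively to the elements $w\in W$: the $k$th edge specifies the position and sign that $w$ gives to the $k$th entry. The path of $w$ ends at the class of $w\nu$. The product of its factors is $b^{w\nu}$ for $K$ and $\det(w)b^{w\nu}$ for $J$. By \eqref{eq:fold}, the sums over paths are the entries of $|W|K$ and of $J$.

\emph{The count.} Propagating values along the edges applies the matrix, and propagating them against the edges applies its transpose. Either way each edge costs at most one multiplication and one addition. Layer $k<m$ has at most
\[
\binom mk\cdot2n^{d-k}\cdot n^k\cdot2=4\binom mkN
\]
vertices, each with at most $2(m-k)$ outgoing edges. The number of edges is therefore at most
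\[
8N\sum_{k=0}^{m-1}\binom mk(m-k)=4m2^mN .
\]
Division by $|W|$ costs $N$ more operations. This proves the lemma for the classical types.

For the five exceptional types $|W|$ is bounded, and Lemma~\ref{lem:fold} suffices. If $R$ has irreducible components of ranks $d_1,\dots,d_s$, then $K$ and $J$ are Kronecker products of the corresponding matrices. Applying one factor at a time costs $O(\sum_id_i2^{d_i}N)=O(d2^dN)$.
\end{proof}

\subsection{The FCC case}

For $A_3$ the matrix $E$ can be written down, and it does not depend on $a$. We denote the standard basis of $\mathbb{C}^\Lambda$ by $e_\lambda$. A bracket $[\,\cdot\,]$ equals $1$ if the enclosed conditions hold, and $0$ otherwise.

\begin{lemma}\label{lem:fcc}
Let $R=A_3$, $\lambda=(j,k,p)\in\Lambda$ and $s=j+k+p$. Then
\begin{equation}\label{eq:E}
\begin{split}
Ee_\lambda={}&-[\,j+k\ge n,\ k+p\ge n,\ s\le2n\,]\;e_{(k+p-n,\ 2n-s,\ j+k-n)}\\
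&+[\,s\ge2n\,]\;e_{(2n-j-k,\ s-2n,\ 2n-k-p)} .
\end{split}
\end{equation}
Moreover $H^{-1}=I-E$, $\ \cost(H^{-1})\le N$, and $\|H^{-1}\|^2\le2+\sqrt3$.
\end{lemma}

\begin{proof}
In the coordinates of the previous proof, $\lambda$ is $y=(s,k+p,p,0)$. Each $\lambda'\in W\lambda$ is a rearrangement $(y_{\pi_1},\dots,y_{\pi_4})$. We make the word $\pi$ unique by listing equal entries in increasing order of their indices. In \eqref{eq:entries}, $\mu$ is the coordinatewise remainder of $\lambda'$ modulo $n$, so
\[
\kappa_i=1+\big\lfloor(y_{\pi_i}-y_{\pi_{i+1}})/n\big\rfloor,\qquad i=1,2,3 .
\]
Consecutive entries of $y$ differ by less than $n$, and $y_{\pi_i}<y_{\pi_{i+1}}$ whenever $\pi_{i+1}<\pi_i$. The step $\pi_{i+1}-\pi_i$ therefore restricts $\kappa_i$ as follows:
\[
\begin{array}{c|c|c|c|c|c|c}
\text{step}&1&2&3&-1&-2&-3\\\hline
\kappa_i&1&1,2&1,2,3&0&0,-1&0,-1,-2
\end{array}
\]
In a nonzero term no sum of consecutive coordinates of $\kappa$ vanishes. So $\pi$ has no step $-1$, and no step $-2$ next to a step $1$. The first condition leaves eleven words. The second removes $1342$, $1423$, $2314$, $3124$ and $4231$. There remain
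\[
1234,\quad2341,\quad3412,\quad4123,\quad2413,\quad3142 .
\]
The first word gives the identity matrix. For each of the next three, $\kappa$ has two coordinates $1$ and one coordinate in $\{0,-1,-2\}$, so some consecutive sum vanishes.

For $\pi=2413$ we have $\lambda'=(k+p,-s,j+k)$, and a nonzero term needs $\kappa_1,\kappa_3\in\{1,2\}$ and $\kappa_2\in\{-1,-2\}$. The value $\kappa_2=-2$ would force $\kappa_1=\kappa_3=1$, and then the total sum vanishes. Hence $\kappa=(2,-1,2)$. This is the image of $\rho$ under the second simple reflection, so $S_\kappa=-S_\rho$. It occurs exactly when $k+p\ge n$, $j+k\ge n$ and $n<s\le2n$. The condition $s>n$ follows from the others, since $k<n$. This gives the first line of \eqref{eq:E}.

For $\pi=3142$ we have $\lambda'=(-j-k,s,-k-p)$. A nonzero term needs $\kappa_1=\kappa_3=-1$, and then $\kappa_2=3$. This is the image of $\rho$ under the product of the first and third simple reflections, so $S_\kappa=S_\rho$. It occurs exactly when $s\ge2n$, which implies $j+k>n$ and $k+p>n$. This gives the second line.

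Both index maps in \eqref{eq:E} are injective. Their images have coordinate sums $k<n$ and $2n-k>n$, respectively, and so are disjoint. Thus $E$ has at most one entry $\pm1$ in each row and at most two in each column. It follows that $\cost(I-E)\le N$ and $\|E\|\le\sqrt2$.

Let $V$ be the span of the $e_{(j,k,p)}$ with $j+k\ge n$. Then $E$ vanishes on $V^\perp$. In the two images the first two coordinates sum to $n-j$ and to $p$. Both are less than $n$, because $j+k\ge n$ forces $j\ge1$. Hence $E$ maps $V$ into $V^\perp$, so $E^2=0$ and $H^{-1}=I-E$. Finally, for $u\in V$ and $v\in V^\perp$,
\[
\|(I-E)(u+v)\|^2\le\|u\|^2+\big(\sqrt2\|u\|+\|v\|\big)^2\le(2+\sqrt3)\big(\|u\|^2+\|v\|^2\big),
\]
since $2+\sqrt3$ is the larger eigenvalue of $\left(\begin{smallmatrix}3&\sqrt2\\\sqrt2&1\end{smallmatrix}\right)$.
\end{proof}

\subsection{The algorithms and their cost}

By Lemma~\ref{lem:fold}, Proposition~\ref{prop:inverse} and \eqref{eq:square}, the two algorithms are
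\begin{equation}\label{eq:alg}
\DCT=\DFT\cdot K,
\qquad
\DCT^{-1}=N^{-1}K^{-1}\,\Pi\cdot\DFT .
\end{equation}
They can also be solved for the Fourier transform:
\begin{equation}\label{eq:converse}
\DFT=\DCT\cdot K^{-1}=N\,\Pi K\cdot\DCT^{-1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $R$ be a reduced crystallographic root system of rank $d$, let $n\ge2$ and $N=n^d$, and let $a$ be regular. Then $\DCT$ is invertible, and the following hold.
\begin{enumerate}
\item[i)] With absolute implied constants,
\[
\cost(\DCT)\le\cost(\DFT)+O(d2^dN),
\qquad
\big|\cost(\DCT^{\pm1})-\cost(\DFT)\big|=O(d^42^dN).
\]
\item[ii)] For $R=A_3$,
\[
\big|\cost(\DCT^{\pm1})-\cost(\DFT)\big|\le49n^3 .
\]
\item[iii)] If all $|a_j|=1$, then $\operatorname{cond}(\DCT)\le(1+q)^{\ell_R+1}$ for every $n$, where $q=|W|^2/|S_\rho(a)|$. For $R=A_3$ and $a=a_{\mathrm{FCC}}$ one has $\operatorname{cond}(\DCT)<70$.
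\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:alg} and \eqref{eq:converse}, parts i) and ii) follow from bounds on the cost of scalar multiples of $K$ and $K^{-1}$.

i) By Lemma~\ref{lem:subset} and \eqref{eq:H}, each of $K$, $J^\top$ and $H$ costs $O(d2^dN)$. Horner's rule evaluates the series in Proposition~\ref{prop:inverse} with $\ell_R=O(d^3)$ applications of $H$ and $O(\ell_RN)$ additions. Hence $K^{-1}$ costs $O(d^42^dN)$. A scalar factor costs $N$ more operations.

ii) By Lemma~\ref{lem:fold}, a scalar multiple of $K$ costs at most $47N$. By Lemma~\ref{lem:fcc},
\[
K^{-1}=\gamma^{-1}\Delta\,(I-E)\,J^\top\Pi .
\]
Here $J^\top$ costs at most $47N$ and $I-E$ at most $N$. The diagonal matrix, which absorbs any scalar factor, costs at most $N$.

iii) Since $N^{-1/2}\DFT$ is unitary and $\|K\|\le1$, we have $\operatorname{cond}(\DCT)=\operatorname{cond}(K)\le\|K^{-1}\|$. The bounds $\|J\|,\|\Delta\|\le|W|$ give $\|H\|\le q$ and
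\[
\|K^{-1}\|\le q\,\|H^{-1}\|\le q\sum_{k=0}^{\ell_R}(1+q)^k<(1+q)^{\ell_R+1}.
\]
For $a_{\mathrm{FCC}}$, \eqref{eq:sixteen} gives $q=24^2/16=36$. Lemma~\ref{lem:fcc} then yields $\|K^{-1}\|\le36\sqrt{2+\sqrt3}<70$.
\end{proof}

Inserting \eqref{eq:dftcost}, and using $2^d=N^{1/\log_2n}$ and $d\le\log_2N$, we obtain explicit bounds.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, and with absolute implied constants,
\[
\cost(\DCT^{\pm1})=O\big(dN(\log n)^{0.997}+d^42^dN\big)=O\big(N^{1+1/\log_2n}(\log N)^4\big).
\]
In particular, the FCC cosine transform and its inverse can be computed with $O(n^3(\log n)^{0.997})$ operations for every $n\ge2$.
\end{corollary}

For example, take $R=A_d$ and $n=d$. Direct symmetrization has $(d+1)!\,N=N^{2-o(1)}$ terms, while the corollary gives $N^{1+o(1)}$ operations in both directions.

\section{Application to volume data and future work}
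\label{sec:app}

A signal in the FCC model is recovered from its spectrum in four steps: one three-dimensional FFT, one signed and weighted sum of $24$ entries per voxel, the correction \eqref{eq:E}, and a diagonal scaling. Any FFT routine can be used, and no skew transforms of smaller size are needed. For the transform without skew, a relative error $\epsilon$ in the spectrum causes a relative error of at most $70\epsilon$ in the signal, in the Euclidean norm and at every resolution. These are statements about exact operations; we report no timings.

The unrestricted constants in Corollary~\ref{cor:cost} cannot be avoided. By Morgenstern's theorem \cite{Mor}, a program for an invertible matrix $X$ whose constants have modulus at most $2$ needs at least $\log_2|\det X|$ operations. For $a_{\mathrm{FCC}}$, the bound $\|K^{-1}\|<70$ gives
\[
|\det\DCT|=N^{N/2}|\det K|\ge N^{N/2}\,70^{-N}.
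\]
Such a program for the FCC cosine transform therefore has at least $\tfrac32n^3\log_2n-7n^3$ operations.

The folding also provides a unitary transform for every root system. By \eqref{eq:fold}, $K$ is block diagonal, with one block of size at most $|W|$ for each orbit of $W$ in $P/nP$. For regular $a$ the unitary polar factor of the cosine transform is
\[
\DCT\,(\DCT^*\DCT)^{-1/2}=\DFT\cdot N^{-1/2}K(K^*K)^{-1/2}.
\]
The matrix following $\DFT$ has the same block structure as $K$, so the total cost is at most $\cost(\DFT)+(2|W|-1)N$. Unlike the Gauss--Jacobi procedure of \cite{Sei}, this needs no Gaussian cubature. In exchange, each basis element is replaced by a combination of at most $|W|$ Chebyshev polynomials.

Two questions remain open. The first is whether the factor $2^d$ in Theorem~\ref{thm:main} can be replaced by a polynomial in $d$. This matters for small $n$: for $n=2$ and growing rank, our bound does not improve on multiplication by the dense matrix. The second is how the condition number really depends on the rank, since the general estimate in part iii) was designed only to be independent of $n$.

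\end{document}
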